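# Branching on Intermediate Variables in Quadratic Programs: Dimension-Free Exponents and a Dehn-Type Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-refine decomposes a nonconvex function into unary and binary operations, relaxes each operation, and branches on the original variables. We determine the best worst-case exponent on quadratic programs over polytopes when the decomposition may be chosen freely and intermediate variables may also be branched on. Every such program has a fixed decomposition for which some tree with $O(\epsilon^{-1})$ nodes proves optimality to tolerance $\epsilon$. If the data are algebraic, $O(\epsilon^{-1/2})$ nodes suffice. The constants depend on the program, but the exponents do not depend on its dimension.

Both exponents are optimal. We give a four-variable program with a parameter $\theta>2$ that always needs $\Omega(\epsilon^{-1/2})$ nodes, and needs $\Omega(\epsilon^{-1})$ nodes when $\theta$ is transcendental. These bounds hold for every branching rule and every fixed decomposition into affine operations, products, and analytic unary functions. They assume that each operation is convexified separately and that bound-tightening steps count as nodes. The obstruction is an analogue of Dehn's invariant.

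**Keywords:** Global optimization, quadratic programming, factorable decomposition, branch-and-refine, tree size.

**AMS-MSC 2020:** 90C20, 90C26, 90C57, 90C60

## 1 Introduction

We study branch-and-bound trees for feasible problems of the form

$$
f^*=\min\{f(x): x\in P,\ x_i\in\mathbb Z \text{ for } i\in\mathcal I\},\tag{QP}
$$

where $f$ is a polynomial of degree at most two, $P\subset\mathbb R^n$ is a polytope, and $\mathcal I$ may be empty. The data are *algebraic* if $f$ and the inequalities of $P$ have real algebraic coefficients. This includes rational data.

The branch-and-refine method of Leyffer, Sartenaer, and Wanufelle (2008) introduces an intermediate variable for each operation in a computational graph of $f$. It encloses each operation in a polyhedral envelope and refines the envelopes after branching. Its authors point out that the decomposition is not unique. They choose to branch only on original variables, and they leave open where to place breakpoints and branches. We ask how slowly the tree can grow as the tolerance $\epsilon$ tends to zero if all these choices are made optimally.

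### 1.1 Bounds on Tree Size

The dependence on $\epsilon$ is studied in work on the cluster problem (Du and Kearfott, 1994; Wechsung et al., 2014; Kannan and Barton, 2017), which counts boxes near minimizers for a given bounding scheme. Second-order bounds lead to boxes of side about $\sqrt\epsilon$, and hence to about $\epsilon^{-d/2}$ boxes along a $d$-dimensional set of minimizers. Vavasis (1992) obtains the exponent $r/2$ for quadratic programs with $r$ negative eigenvalues. Both exponents can grow with $n$. We know of no earlier dimension-free exponent for termwise relaxations, and of no lower bound on the exponent that allows both arbitrary decompositions and branching on their intermediate variables.

Such branching is used in solvers (Belotti et al., 2009), and its integer analogue can shrink trees considerably (Dash et al., 2018). Other methods change the relaxation. They add linearized identities (Sherali and Tuncbilek, 1992) or optimality conditions, and the latter can give finite trees (Burer and Vandenbussche, 2008). Our lower bounds do not apply to those methods.

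Several of our tools have precedents. Certifying nonnegativity cell by cell is the idea behind the methods of Bundfuss and Dür (2009) and Ahmadi et al. (2026). Describing weighted point sets with vanishing projections by polynomial ideals comes from discrete tomography (Hajdu and Tijdeman, 2001). Averaging points within a leaf is standard in tree-size lower bounds (Dey et al., 2023). Our invariant is modeled on that of Dehn (1901); see also Jessen (1968).

Section 2 defines the model. Section 3 constructs small trees. Section 4 proves the lower bounds and compares with branching on original variables. The main estimate of Section 4 is proved in the Appendix.

### 1.2 An Example and the Main Results

For a fixed decomposition, let $N(\epsilon)$ be the smallest number of nodes in a tree that proves the bound $f^*-\epsilon$, as defined in Section 2. Implied constants may depend on the problem and the decomposition.

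**Theorem 1.1** *Every problem (QP) has a decomposition with $N(\epsilon)=O(\epsilon^{-1})$. If the data are algebraic, it has one with $N(\epsilon)=O(\epsilon^{-1/2})$. These decompositions are independent of $\epsilon$ and use only affine operations and products of two affine functions of $x$.*

This is an existence result. The decomposition depends on $f^*$ and may be very large, and we make no claim about the time needed to find it.

**Example 1.2** Let $\theta>2$ and $(\tau_1,\tau_2,\tau_3,\tau_4)=(0,1,2,\theta)$. Let $P_\theta\subset\mathbb R^4$ be the convex hull of the origin and the eight points

$$
(1,\ \sigma,\ \tau_i,\ \tau_i\sigma),\qquad i=1,\dots,4,\quad \sigma\in\{i-1,i\}.
$$

Consider the continuous problem

$$
\min\{x_1x_4-x_2x_3: x\in P_\theta\}.\tag{QP$_\theta$}
$$

At a nonnegative combination of the eight points with weights $\lambda_k$, the objective is a sum of terms $\lambda_k\lambda_l(\sigma-\sigma')(\tau-\tau')$, one for each pair of points. These terms are nonnegative, so $f^*=0$. The minimum is attained on each of the triangles

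$$
\Delta_i=\{(s_1,s_2,\tau_is_1,\tau_is_2): 0\le s_1\le1,\ (i-1)s_1\le s_2\le is_1\}.
$$

The triangles meet at the origin and span pairwise complementary planes $L_1,\dots,L_4$.

**Theorem 1.3** *Every decomposition of (QP$_\theta$), in the sense of Section 2, has $N(\epsilon)=\Omega(\epsilon^{-1/2})$. If $\theta$ is transcendental, every such decomposition has $N(\epsilon)=\Omega(\epsilon^{-1})$.*

Thus the best achievable order is $\epsilon^{-1/2}$ for $\theta=22/7$ and $\epsilon^{-1}$ for $\theta=\pi$.

## 2 Decompositions, Relaxations, and Trees

A *decomposition* is a list of variables $w_1,\dots,w_K$ with $w_i=x_i$ for $i\le n$. Each later variable is defined in one of three ways:

- as an affine function of earlier variables;
- as a product $w_j=w_aw_b$ with $a,b<j$;
- as $w_j=h_j(w_a)$ with $a<j$, where $h_j$ is real analytic on an open interval containing all values of $w_a$ on $P$.

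Evaluating the list gives analytic functions $w_j(x)$, and we require $w_K(x)=f(x)$ on $P$. Arbitrary real constants are allowed. A variable need not contribute to $w_K$, so it may serve only for branching. This class contains all the operations treated by Leyffer et al. (2008).

A *box* $W=W_1\times\dots\times W_K$ is a product of intervals, not necessarily closed or bounded. Its *relaxation* $R(W)$ consists of the $w\in W$ that satisfy $x\in P$, the affine equations, and

$$
\begin{aligned}
(w_a,w_b,w_j)&\in\operatorname{conv}\{(u,v,uv):u\in W_a,\ v\in W_b\},\\
(w_a,w_j)&\in\operatorname{conv}\{(u,h_j(u)):u\in W_a\cap\operatorname{dom}h_j\}
\end{aligned}\tag{2.1}
$$

for the products and the unary operations, respectively.

Every valid convex envelope of a single operation contains the corresponding hull in (2.1). Our lower bounds therefore hold for any number and placement of breakpoints. They do not cover the option of sharing special ordered sets between operations. For products, the hull is given by the inequalities of McCormick (1976) and coincides with the branch-and-refine envelope (Leyffer et al., 2008, Theorem 3.5).

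A *tree* has root $\mathbb R^K$, and each node $W$ is of one of three kinds.

- **Branched.** Its children are $W\cap\{w_j\le\beta\}$ and $W\cap\{w_j\ge\beta\}$ for some $j$ and $\beta$. For an integer variable and integer $\beta$, the second constraint may be $w_j\ge\beta+1$.
- **Tightened.** Its only child is a box $W'$ with $R(W)\subseteq W'\subseteq W$. This includes forward interval propagation and LP-based bound tightening.
- **A leaf.** It must be *fathomed*, meaning that $w_K\ge f^*-\epsilon$ on $R(W)$, which may be empty.

**Lemma 2.1** *If $\mathcal I=\emptyset$, a tree with $N$ nodes yields a cover of $\mathbb R^K$ by at most $2KN$ fathomed boxes.*

**Proof.** At a tightened node, $W\setminus W'$ is a union of at most $2K$ boxes $V$. Each has $R(V)\subseteq R(W)\cap V=\emptyset$. These boxes and the leaves form the cover. □

## 3 Trees with Dimension-Free Exponents

Put $g=f-f^*$. We first cut the feasible set into cells on which $g$ is visibly nonnegative. Each cell has its own formula for $g$, and the relaxation does not know that these formulas agree with the objective. The tree will verify this, one small identity at a time.

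Let $\mathcal A$ be the space of affine functions of $x$, including constants. If $y_0,\dots,y_n$ is a basis of $\mathcal A$, then the products $y_iy_l$ with $i\le l$ form a basis of the polynomials of degree at most two.

### 3.1 Cellwise Certificates

The next lemma uses the classical device of moving to the boundary along a direction of negative curvature.

**Lemma 3.1** *Let the quadratic polynomial $g$ be nonnegative on a polytope $P$. There are finitely many affine functions such that each nonempty closed cell $C\subseteq P$, obtained by prescribing their signs, admits a polynomial identity*

$$
g=\sum_kp_kq_k,\qquad p_k,q_k\in\mathcal A,\qquad 0\le p_k\le q_k\ \text{ and }\ p_k\le p_1\ \text{ on }C.\tag{3.1}
$$

*If $g$ and $P$ have algebraic coefficients, all these affine functions can be chosen with algebraic coefficients.*

**Proof.** We first show, by induction on $\dim P$, that $P$ is covered by finitely many polytopes on each of which $g$ has a representation as a sum of products of two nonnegative affine functions.

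It suffices to obtain equality on the affine hull of $P$. Indeed, the difference is then a sum of products $rm$ with $r,m\in\mathcal A$ and $r=0$ on $P$, and we can subdivide by the sign of each $m$. Squares of affine functions are handled by the same subdivision.

Let $Q$ be the quadratic part of $g$. Suppose that $Q$ is positive semidefinite on the directions of $P$, and let $x^*$ be a minimizer. Then

$$
g(x)=\big(g(x^*)+\nabla g(x^*)\cdot(x-x^*)\big)\cdot1+Q(x-x^*)
$$

has the required form.

Otherwise choose a direction $v$ of $P$ with $Q(v)<0$. Subdivide by the sign of $\nabla g(x)\cdot v$. Replacing $v$ by $-v$ on one part, we may assume that $\nabla g(x)\cdot v\le0$. Let $t(x)=\max\{t:x+tv\in P\}$. Subdivide further so that $t$ is affine and $\pi(x)=x+t(x)v$ lies in a fixed facet. Then

$$
g(x)=g(\pi(x))+t(x)\big(-\nabla g(x)\cdot v\big)+|Q(v)|\,t(x)^2.
$$

Apply the induction hypothesis to the facet and pull the result back by $\pi$.

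Now take all affine functions that define the covering polytopes, together with all differences of two factors in their representations. An inequality from this list that holds at a relative interior point of a cell holds on the whole cell. Each cell therefore lies in one covering polytope, and the factors are totally ordered on it. Relabeling gives (3.1).

The argument works over every real closed field, which proves the last statement. □

For (QP), we apply the lemma to each of the finitely many nonempty slices obtained by fixing the integer variables. If the data are algebraic, then so is $f^*$. Branching on the integer variables and then on the signs reaches all cells with $O(1)$ nodes.

### 3.2 Verifying Identities by Branching

Write $[uv]$ for the intermediate variable of the product of $u,v\in\mathcal A$, with $[uv]=[vu]$. The *region* of a node is the part of $P$ cut out by the branchings on affine functions of $x$ made so far.

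One tightening restricts each affine function to its range on the region. Write $\operatorname{osc}(u)$ for the length of this range. The McCormick inequalities then give

$$
|[uv]-uv|\le\tfrac14\operatorname{osc}(u)\operatorname{osc}(v).\tag{3.2}
$$

They also give $[uv]\ge\alpha\beta$ if $u\ge\alpha\ge0$ and $v\ge\beta\ge0$ on the region.

A *check variable* is an intermediate variable $z=\sum_kc_k[u_kv_k]$, with some $c_k\ne0$, such that $\sum_kc_ku_kv_k$ is the zero polynomial.

**Lemma 3.2** *Let $z$ be a check variable and $\beta>0$. Suppose that branching on affine functions splits the current region into $m$ pieces, on each of which $\operatorname{osc}(u_k)\operatorname{osc}(v_k)\le\beta$ for all $k$. Then $O(m)$ nodes suffice to impose $|z|\le\beta\sum_k|c_k|$, leaving a single open node with the same region.*

**Proof.** Put $b=\beta\sum_k|c_k|$ and branch on $z$ at $b$ and $-b$. In the two outer nodes, split the region into the $m$ pieces and tighten. There $|z|\ge b$, whereas (3.2) gives $|z|\le b/4$. All these relaxations are empty. □

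The remaining node is not subdivided. Consequently, the costs of successive checks add rather than multiply.

Fix a basis $y_0,\dots,y_n$ of $\mathcal A$, and let $\Lambda$ be the linear map on quadratic polynomials with $\Lambda(y_iy_l)=[y_iy_l]$. For $u=\sum_i\alpha_iy_i$ and $v=\sum_l\beta_ly_l$, introduce the check variables

$$
z'=[uv]-\sum_i\alpha_i[y_iv],\qquad z''_i=[y_iv]-\sum_l\beta_l[y_iy_l].\tag{3.3}
$$

Checks that are formally zero are omitted. We have

$$
[uv]-\Lambda(uv)=z'+\sum_i\alpha_iz''_i.\tag{3.4}
$$

**Proof of Theorem 1.1 for real data.** Write $g=\sum_jc_ja_j^2$ with $a_j\in\mathcal A$, and set

$$
w_K=f^*+\sum_jc_j[a_ja_j].\tag{3.5}
$$

Include in the decomposition all functions and products from Lemma 3.1. Also include the variables in (3.3) for every product $a_ja_j$ and $p_kq_k$.

Work in one cell. Slicing the range of $v$ into intervals of length $\eta\epsilon$ bounds $z'$ by $O(\eta\epsilon)$, and slicing $y_i$ does the same for $z''_i$. For a fixed $\eta>0$, each check costs $O(1/\epsilon)$ nodes.

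Since $\sum_jc_j\Lambda(a_j^2)=\Lambda(g)=\sum_k\Lambda(p_kq_k)$, equation (3.4) gives

$$
\Big|w_K-f^*-\sum_k[p_kq_k]\Big|\le\epsilon
$$

if $\eta$ is a small enough constant. After one tightening, all $[p_kq_k]$ are nonnegative and the node is fathomed. □

### 3.3 A Decomposition for Algebraic Data

To reach the exponent $1/2$, we need a single sum of squares (3.5), with coefficients of both signs, whose terms cancel in groups on the zero set of every cell.

**Lemma 3.3** *Let $\mathbb F\subset\mathbb R$ be a number field, and let $\mathcal A_{\mathbb F}$ be the space of affine functions with coefficients in $\mathbb F$. Let $U_1,\dots,U_m$ be $\mathbb F$-subspaces of $\mathcal A_{\mathbb F}$. Suppose that, for each $i$, the polynomial $g$ is a sum of products $pq$ with $p\in U_i$ and $q\in\mathcal A_{\mathbb F}$. Then there are finitely many $c_j\in\mathbb R$ and $a_j\in\mathcal A_{\mathbb F}$ such that*

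$$
g=\sum_jc_ja_j^2,\qquad \sum_{j:\,a_j\in a+U_i}c_j=0\quad\text{for all } i \text{ and all } a\in\mathcal A_{\mathbb F}.\tag{3.6}
$$

**Proof.** Let $V=\mathbb R\otimes_{\mathbb Q}\mathcal A_{\mathbb F}$, and let $\mu:V\to\mathcal A$ be multiplication. We first find an $\mathbb R$-linear right inverse $\varsigma$ of $\mu$ with $\varsigma(U_i)\subseteq\mathbb R\otimes U_i$ for all $i$. For $\mathbb F=\mathbb Q$ there is nothing to do.

In general, write $\mathbb F=\mathbb Q(\alpha)$ and factor the minimal polynomial of $\alpha$ over $\mathbb R$ as $(X-\alpha)\chi(X)$. The root is simple, so we may define

$$
e=\chi(1\otimes\alpha)/\chi(\alpha)\in\mathbb R\otimes_{\mathbb Q}\mathbb F.
$$

Multiplication maps $e$ to $1$, and $e(1\otimes\beta)=e(\beta\otimes1)$ for all $\beta\in\mathbb F$. Hence $a\mapsto e(1\otimes a)$ extends to the required map $\varsigma$. Applying $\varsigma$ to both factors of each product lifts $g$ to an element $G\in\operatorname{Sym}^2V$.

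Let $\Gamma$ be the lattice generated by a $\mathbb Q$-basis of $\mathcal A_{\mathbb F}$. Its group ring $\mathcal R=\mathbb R[\Gamma]$ is a Laurent polynomial ring with monomials $\zeta^a$, $a\in\Gamma$. The substitution $\zeta^a=\exp(1\otimes a)$ identifies the completion $\widehat{\mathcal R}$ at $\zeta=1$ with the ring of formal power series in a basis of $V$.

Let $\mathfrak a_i$ be the kernel of $\mathcal R\to\mathbb R[\Gamma/(\Gamma\cap U_i)]$. Its elements are the Laurent polynomials whose coefficients sum to zero on every coset of $U_i$. For $u\in\Gamma\cap U_i$, it contains $\zeta^u-1$, which equals $1\otimes u$ times a unit of $\widehat{\mathcal R}$. Thus $\mathfrak a_i\widehat{\mathcal R}$ contains $\mathbb R\otimes U_i$, and therefore contains $G$.

The completion of a Noetherian ring is flat, and flat extension commutes with finite intersections of ideals (Matsumura, 1986, Theorems 8.8 and 7.4). Therefore

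$$
G\in\Big(\bigcap_i\mathfrak a_i\Big)\widehat{\mathcal R}.
$$

Every power series agrees through degree two with an element of $\mathcal R$. So some $\sum_jc_j\zeta^{a_j}\in\bigcap_i\mathfrak a_i$ agrees with $G/2$ through degree two. The terms of degree two give $\sum_jc_j(1\otimes a_j)^2=G$. Applying $\mu$ yields (3.6). □

**Proof of Theorem 1.1 for algebraic data.** Let $\mathbb F$ be generated by the coefficients in all the identities (3.1). For each cell $C$, let $U_C$ be the $\mathbb F$-span of its factors $p_k$. Apply Lemma 3.3 to all these subspaces at once, and define $w_K$ by (3.5).

Fix a cell and put $U=U_C$. Choose the basis $y_0,\dots,y_n$ in $\mathcal A_{\mathbb F}$ so that part of it is a basis of $U$. Choose one representative in each coset of $U$, and let $\hat a_j$ be the representative for $a_j$. Put $r_j=a_j-\hat a_j\in U$ and $m_j=a_j+\hat a_j$. Introduce the check variables

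$$
z_j=[a_ja_j]-[\hat a_j\hat a_j]-[r_jm_j].
$$

Also introduce the checks (3.3) for $(u,v)=(r_j,m_j)$ and $(u,v)=(p_k,q_k)$. In both cases $u\in U$, so only indices $i$ with $y_i\in U$ occur in (3.4). Doing this for every cell gives a finite decomposition that is independent of $\epsilon$.

By (3.6), $\sum_jc_j[\hat a_j\hat a_j]$ is formally zero and $\sum_jc_jr_jm_j=g$. Hence

$$
\begin{aligned}
w_K-f^*-\sum_k[p_kq_k]={}&\sum_jc_jz_j+\sum_jc_j\big([r_jm_j]-\Lambda(r_jm_j)\big)\\
&-\sum_k\big([p_kq_k]-\Lambda(p_kq_k)\big).
\end{aligned}\tag{3.7}
$$

Branch on $p_1$ to cut the cell into slabs. The first is $\{p_1\le\delta\}$ with $\delta=\sqrt\epsilon$. The others are $\{\delta/2\le p_1\le\delta\}$ with $\delta=2\sqrt\epsilon,4\sqrt\epsilon,\dots$, until the cell is exhausted. Since $0\le p_k\le p_1$, each fixed element of $U$ is $O(\delta)$ on the slab.

Fix $\eta\in(0,1]$ and apply Lemma 3.2 as follows.

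- For $z'$, slice $v$ into intervals of length $\eta\delta$. The other factors lie in $U$.
- For $z''_i$, slice $y_i\in U$ into intervals of length $\eta\delta^2$.
- For $z_j$, slice both $a_j$ and $r_j\in U$ into intervals of length $\eta\delta$.

For fixed $\eta$, each case uses $O(1/\delta)$ pieces. It bounds the check variable by $\eta\delta^2$ times a constant independent of $\eta$. Choose $\eta$ so that (3.7) has absolute value at most $\delta^2/4$, and tighten once more.

All $[p_kq_k]$ are now nonnegative, so $w_K\ge f^*-\epsilon/4$ on the first slab. On the other slabs $q_1\ge p_1\ge\delta/2$, so $[p_1q_1]\ge\delta^2/4$ and $w_K\ge f^*$. The total number of nodes is $\sum_\delta O(1/\delta)=O(\epsilon^{-1/2})$. □

## 4 Lower Bounds for All Decompositions

We show that any decomposition that beats $1/\epsilon$ must have cancellations like those in (3.6). We then show that a transcendental $\theta$ makes such cancellations impossible.

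### 4.1 Balanced Decompositions

Fix a decomposition of (QP$_\theta$). Let $\bar w_j(x)$ be the derivative of $w_K$ with respect to an additive perturbation of operation $j$. This is the adjoint of automatic differentiation (Griewank, 2000).

For a product with arguments $a,b$, put $\gamma_j=\bar w_j$. For a unary operation, put $b=a$ and $\gamma_j=\frac12\bar w_jh_j''(w_a)$.

The second derivatives $\partial_v^2w_j$ satisfy the linearized recursion, with source terms $2\,\partial_vw_a\partial_vw_b$ or $h_j''(w_a)(\partial_vw_a)^2$. Hence

$$
\tfrac12\partial_v^2f=\sum_j\gamma_j\,\partial_vw_a\,\partial_vw_b,
$$

where the sum runs over products and unary operations. Let $A_j$ and $B_j$ be the differentials at the origin of the two arguments of operation $j$. Then

$$
f=\sum_j\gamma_j(0)A_jB_j.\tag{4.1}
$$

Now restrict all functions to one triangle $\Delta=\Delta_i$, with coordinates $s=(s_1,s_2)$. Two nonconstant analytic functions on $\Delta$ are *equivalent* if their gradients are linearly dependent everywhere. This is an equivalence relation, since each gradient is nonzero on a dense open set.

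Operation $j$ is *active* on $\Delta$ if $\gamma_j\not\equiv0$ there and both arguments are nonconstant there. The decomposition is *balanced* on $\Delta$ if the following conditions hold.

**B1** The two arguments of each active operation are equivalent.

**B2** For every equivalence class $\mathcal C$ and every direction $u\in\mathbb R^2$, the sum of $\gamma_j\,\partial_uw_a\,\partial_uw_b$ over the active operations with arguments in $\mathcal C$ vanishes on $\Delta$.

The following result is proved in the Appendix.

**Proposition 4.1** *(a) If some operation is active on some $\Delta_i$, then $N(\epsilon)=\Omega(\epsilon^{-1/2})$.*

*(b) If the decomposition is not balanced on some $\Delta_i$, then $N(\epsilon)=\Omega(\epsilon^{-1})$.*

### 4.2 A Dehn-Type Invariant

**Proof of Theorem 1.3.** A nonzero product of two linear forms cannot vanish on three pairwise complementary planes in $\mathbb R^4$, because one factor would vanish on two of them. Some term of (4.1) is therefore nonzero on one of the planes $L_i$. Its operation is active on $\Delta_i$, and Proposition 4.1(a) gives the first claim.

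Let $\theta$ be transcendental. There is a derivation $D:\mathbb R\to\mathbb R$ with $D\theta=1$, that is, an additive map with $D(\alpha\beta)=\alpha D\beta+\beta D\alpha$ (Lang, 2002, Section VIII.5). It vanishes on $\mathbb Q$. Apply $D$ to vectors componentwise, and for $\ell,\ell'\in\mathbb R^2$ define

$$
\omega(\ell,\ell')=\det(\ell,D\ell')+\det(\ell',D\ell).
$$

Although $D$ is not $\mathbb R$-linear, the product rule gives

$$
\omega(\alpha\ell,\beta\ell)=\alpha\beta\,\omega(\ell,\ell)\qquad(\alpha,\beta\in\mathbb R).\tag{4.2}
$$

We identify a linear form on $L_i$ with its coefficient vector in the coordinates $s$. Suppose, for a contradiction, that the decomposition is balanced on all four triangles. We claim that

$$
\sum_j\gamma_j(0)\,\omega(A_j|_{L_i},B_j|_{L_i})=0\qquad(i=1,\dots,4).\tag{4.3}
$$

Inactive operations contribute zero. By B1, the active operations are partitioned into classes. Within one class, all the restricted differentials are multiples of one nonzero vector $\ell$, say $A_j|_{L_i}=\alpha_j\ell$ and $B_j|_{L_i}=\beta_j\ell$. Condition B2 at the origin gives $\sum\gamma_j(0)\alpha_j\beta_j=0$. By (4.2), the class contributes zero, which proves (4.3).

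Next, split the four coefficients of a linear form $A$ into two pairs $(A',A'')$, so that $A|_{L_i}=A'+\tau_iA''$. The product rule gives

$$
\omega(A|_{L_i},B|_{L_i})=p(\tau_i)+(D\tau_i)\big(\det(A',B'')+\det(B',A'')\big),
$$

where

$$
p(\tau)=\det(A'+\tau A'',DB'+\tau DB'')+\det(B'+\tau B'',DA'+\tau DA'')
$$

has degree at most two and does not depend on $i$. The factor multiplying $D\tau_i$ equals $\Phi(AB)$, where $\Phi$ takes the coefficient of $x_1x_4$ minus the coefficient of $x_2x_3$.

The divided-difference weights $\nu_i=\prod_{k\ne i}(\tau_i-\tau_k)^{-1}$ annihilate polynomials of degree at most two. Also $D\tau_i=0$ for $i\le3$, and $D\tau_4=1$. Thus

$$
\sum_{i=1}^4\nu_i\,\omega(A|_{L_i},B|_{L_i})=\nu_4\,\Phi(AB).
$$

Combining this with (4.3) and (4.1), we obtain

$$
0=\nu_4\sum_j\gamma_j(0)\Phi(A_jB_j)=\nu_4\Phi(f)=2\nu_4\ne0.
$$

So the decomposition is unbalanced on some triangle, and Proposition 4.1(b) applies. □

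### 4.3 Comparison with Branching on Original Variables

No dimension-free exponent is possible if one branches only on $x$, as branch-and-refine does.

**Proposition 4.2** *Consider the sum of $d$ copies of (QP$_\theta$) with $\theta=3$, in $n=4d$ separate variables. For every decomposition, a tree that branches only on original variables has $\Omega(\epsilon^{-n/8})$ leaves, however many tightenings it uses.*

**Proof.** Equation (4.1) holds for this problem too. As in Section 4.2, each copy $k$ has a point $v_k$ in one of its triangles at which some term of (4.1) is nonzero. The terms sum to $f(v_k)=0$, so one of them is negative.

Fix a small $s_0>0$. The points $\sum_ks_kv_k$ with $s\in[0,s_0]^d$ are minimizers. The branchings leading to a leaf confine $s$ to a box, and these boxes cover $[0,s_0]^d$. It suffices to show that their sides are $O(\sqrt\epsilon)$.

Suppose that one box contains the segment between $x-2\rho v_k$ and $x+2\rho v_k$. Let $j$ be an operation whose term is negative at $v_k$, and put $(\alpha,\beta)=(A_j(v_k),B_j(v_k))$. Both numbers are nonzero. For small $s_0$, the ranges of $w_a$ and $w_b$ on the segment therefore contain $w_a(x)\pm\rho\alpha$ and $w_b(x)\pm\rho\beta$.

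Evaluate the decomposition at $x$, but replace the output of operation $j$ by the mean of its values at $(w_a(x),w_b(x))\pm\rho(\alpha,\beta)$. Call the result $\tilde w$.

If a box $W$ contains $\tilde w$ and the exact evaluations along the segment, then $R(W)$ contains them too. These points therefore survive every tightening and branching on the path to the leaf. Finally,

$$
\tilde w_K=\rho^2\big(\gamma_j(0)\alpha\beta+o(1)\big)\qquad\text{as } s_0\to0.
$$

Since the leaf is fathomed, $\rho=O(\sqrt\epsilon)$. □

## 5 Conclusion

With a free choice of decomposition and branching on intermediate variables, the best worst-case exponent for quadratic programs is $1/2$ for algebraic data and $1$ for real data. Four variables suffice to force both values. In our model, no placement of breakpoints or branches improves them, and branching on intermediate variables is needed to keep them independent of the dimension.

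Two questions remain open. We have no useful bound on the size of the decomposition in Lemma 3.3. We also do not know whether a dimension-free exponent exists for problems with nonlinear equality constraints, such as the power flow problems that motivated branch-and-refine.

## A Proof of Proposition 4.1

We construct a surface of points whose objective values lie below $-\epsilon$, and show that each fathomed box contains only a small part of it. We write $|S|$ for the area of $S$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The first lemma says that a set of given area can be thin in at most one of several transversal directions.

**Lemma A.1** *Let $\varphi_1=s_1,\ \varphi_2=s_2,\ \varphi_3,\dots,\varphi_q$ be analytic near $s^*\in\mathbb R^2$, with pairwise independent gradients at $s^*$. For every sufficiently small closed square $\Omega$ centered at $s^*$, there is $c>0$ with the following property. Let $S\subseteq\Omega$ have positive area, and put $I_k=\operatorname{conv}\varphi_k(S)$. Then there are an index $i$, numbers $r_1,\dots,r_q$, and three points of $\Omega$ such that:*

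1. *$r_k\ge c|S|$ for all $k$, and $r_kr_l\ge c|S|$ unless $k=l=i$;*
2. *at each of the three points, $\varphi_k$ lies in $I_k$ at distance at least $r_k$ from its ends;*
3. *two of the three values of $\varphi_k$ differ by at least $cr_k$.*

**Proof.** Each pair $(\varphi_k,\varphi_l)$ with $k\ne l$ is a bi-Lipschitz chart on a fixed neighborhood of $s^*$. Take $\Omega$ so small that the moves below, which have length $O(\operatorname{diam}\Omega)$, stay in this neighborhood.

Put $d_k(s)=\operatorname{dist}(\varphi_k(s),\mathbb R\setminus I_k)$. Any point with $d_1,d_2>0$ lies in $\Omega$. Let $r=\max_\Omega\min_kd_k$, which is positive because $|S|>0$.

For some $i$, the set $S'=\{s\in S:d_i(s)\le r\}$ has area at least $|S|/q$. For $k\ne i$, the part of $S'$ where $d_k\le R$ lies in four $r\times R$ rectangles of the chart $(\varphi_i,\varphi_k)$, so its area is at most $CrR$. Take $R=c_1|S|/r$ with $c_1$ small. Then some point of $S'$ has $d_k>R$ for all $k\ne i$.

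The interval $I_i$ has length at least $2r$. A move of length $O(r)$ therefore takes this point to one with $d_i\ge r$. It changes the other $d_k$ by at most $C_1r$, where we may take $C_1\ge1$. If $R\ge2C_1r$, use the new point and put $\rho=R/2$. Otherwise $r^2\ge c|S|$, and we use a maximizer of $\min_kd_k$ and put $\rho=r$. In both cases we have a point with

$$
d_i\ge r,\qquad d_k\ge\rho\ \ (k\ne i),\qquad \rho\ge r,\qquad r\rho\ge c|S|.
$$

Obtain a second point from this one by changing $\varphi_i$ by $\eta r$ with a move of length $O(\eta r)$. Obtain a third from the first by moving a distance $\eta\rho$ along a level curve of $\varphi_i$. For a small constant $\eta$, all claims hold with $r_i=r/2$ and $r_k=\rho/2$ for $k\ne i$. The bound $r\ge c|S|$ follows because $\rho$ is bounded. □

**Proof of Proposition 4.1** Work on the given triangle $\Delta$.

*Step 1: Perturbing the evaluation.* We define functions $\tilde w_j(s,t)$, analytic near $\Delta\times\{0\}$, with $\tilde w_j(s,0)=w_j(s)$. Any such function that depends on $s$ can be written as

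$$
\tilde w_j(s,t)=b_j(t)+t^{k_j}\hat w_j(s,t),\tag{A.1}
$$

where $b_j$ is a polynomial, $\hat w_j$ is analytic, and $\hat w_j(\cdot,0)$ is nonconstant. The *class* of variable $j$ is the equivalence class of $\hat w_j(\cdot,0)$.

We use one of two perturbations.

*Single perturbation.* For (a), choose any active operation $j^*$. For (b), if B1 fails, choose an active operation $j^*$ with inequivalent arguments. Add $t$ to its output and evaluate all other operations exactly.

*Class perturbation.* For (b), if B1 holds, then B2 fails for some class $\mathcal C$ and direction $u$. Write $\partial=\partial_u$, and put

$$
\pi_j=t\,\partial\tilde w_a\,\partial\tilde w_b\qquad\text{or}\qquad \pi_j=\tfrac t2h_j''(\tilde w_a)(\partial\tilde w_a)^2
$$

for a product or a unary operation, respectively. Proceed through the operations in order. Add $\pi_j$ to the output if both perturbed arguments depend on $s$ and have class $\mathcal C$. Otherwise evaluate the operation exactly.

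Since $f=0$ on $\Delta$, both perturbations give

$$
\tilde w_K(s,t)=tG(s)+O(t^2),\qquad G\not\equiv0.\tag{A.2}
$$

In the first case $G=\bar w_{j^*}$. In the second, $G$ is the sum in B2, because an argument with $k_a>0$ is constant at $t=0$ and contributes nothing to first order.

*Step 2: Choosing a square.* Let $\varphi_1=s_1,\varphi_2=s_2,\dots,\varphi_q$ represent the classes of the variables. For each unary operation with $h_j''(\tilde w_a)\not\equiv0$, write

$$
h_j''(\tilde w_a)=t^{m_j}\big(H_j(s)+O(t)\big),\qquad H_j\not\equiv0.
$$

Choose a small square $\Omega$ in the interior of $\Delta$ to which Lemma A.1 applies, and on which $G$, all $H_j$, and all gradients of the $\hat w_j(\cdot,0)$ are nowhere zero. This is possible because only finitely many nonzero analytic functions are involved.

If $\Omega$ is small enough, each variable $j$ in the class of $\varphi_k$ satisfies

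$$
\hat w_j(s,t)=\psi_j(\varphi_k(s))+O(t)\quad\text{on }\Omega,\tag{A.3}
$$

where $\psi_j$ is monotone and bi-Lipschitz.

Set $t=\pm C_0\epsilon$, with the sign and the constant chosen so that $tG\le-2\epsilon$ on $\Omega$. Let $\epsilon$ be small. For a fathomed box $W$, put

$$
S=\{s\in\Omega:\tilde w(s,t)\in W\}.
$$

We claim that, for a large constant $M$,

$$
|S|<M|t|^{1/2}\ \text{ in case (a)},\qquad |S|<M|t|\ \text{ in case (b)}.\tag{A.4}
$$

The sets $S$ arising from the cover in Lemma 2.1 cover $\Omega$, so (A.4) proves the proposition.

Suppose that (A.4) fails. In both cases $|S|\ge M|t|$. We construct $z\in R(W)$ with $z_K<-\epsilon$. All constants below are independent of $W$, $t$, and large $M$.

*Step 3: The candidate point.* Apply Lemma A.1 to $S$, obtaining the index $i$ and three points. For a variable $j$ in the class of $\varphi_k$, put $\rho_j=r_k$ and $\lambda_j=|t|^{k_j}\rho_j$. Note that $|t|\le C\rho_j/M$.

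Let $T=1-\frac t2\partial^2$. Define $v=T\tilde w$ if we use the class perturbation and $\varphi_i\in\mathcal C$. Otherwise define $v=\tilde w$. The purpose of $T$ is to move the error out of the one class in which $S$ may be thin.

By (A.1), $v_j-\tilde w_j=O(|t|^{k_j+1})=O(\lambda_j/M)$. Combine this with (A.3) and Lemma A.1. For large $M$, each variable that depends on $s$ has a compact interval

$$
J_j\subseteq\operatorname{conv}\tilde w_j(S,t)\subseteq W_j
$$

with the following properties:

- at the three points, $v_j$ and $\tilde w_j$ lie in $J_j$ at distance at least $c\lambda_j$ from its ends;
- two of the three values of $v_j$ differ by at least $c\lambda_j$.

A variable that is independent of $s$ has $v_j=\tilde w_j\in W_j$.

Let $z$ be the mean of $v$ over the three points. Then $z\in W$. The operator $T$ is linear and fixes affine functions of $s$. Hence $z$ satisfies all affine equations, and its $x$-part lies in $\Delta$. By (A.2), $z_K\le-2\epsilon+O(\epsilon^2)<-\epsilon$. It remains to verify (2.1).

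*Step 4: The residuals.* If an argument of an operation is independent of $s$, or if $h_j$ is affine, then that operation is unperturbed and $z$ satisfies its equation exactly.

For the remaining products and unary operations, define, respectively,

$$
\begin{aligned}
e_j&=v_j-v_av_b,&\qquad \kappa_j&=|t|^{k_a+k_b},\\
e_j&=v_j-h_j(v_a),&\qquad \kappa_j&=|t|^{m_j+2k_a}.
\end{aligned}
$$

We claim that at the three points

$$
e_j=O(\kappa_j|t|),\tag{A.5}
$$

and that in case (b)

$$
e_j=O(\kappa_jt^2)\quad\text{if both arguments are in the class of }\varphi_i.\tag{A.6}
$$

For the single perturbation, the only nonzero residual is $e_{j^*}=t$, and $\kappa_{j^*}=1$ because $j^*$ is active. In case (b), the arguments of $j^*$ are inequivalent. Both claims follow.

For the class perturbation, $\pi_j=O(\kappa_j|t|)$. If $\varphi_i\notin\mathcal C$, then $e_j=\pi_j$ for the perturbed operations and $e_j=0$ for the others. Again both claims follow.

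If $\varphi_i\in\mathcal C$, the product rule and Taylor's theorem give

$$
\begin{aligned}
T(\tilde w_a\tilde w_b)-v_av_b&=-\pi_j-\tfrac14t^2\,\partial^2\tilde w_a\,\partial^2\tilde w_b,\\
T\big(h_j(\tilde w_a)\big)-h_j(v_a)&=-\pi_j-\tfrac18t^2\,h_j''(\xi)\,(\partial^2\tilde w_a)^2,
\end{aligned}
$$

for some $\xi\in J_a$. Since $J_a\subseteq\tilde w_a(\Omega,t)$, the function $h_j''$ has constant sign on $J_a$ and magnitude comparable to $|t|^{m_j}$. Both right-hand sides are therefore $-\pi_j+O(\kappa_jt^2)$. Also $T\pi_j=\pi_j+O(\kappa_jt^2)$. The terms $\pi_j$ cancel for the perturbed operations, which include all those in (A.6). This proves both claims.

We now use Lemma A.1(1). In case (a), $\rho_a\rho_b\ge c|S|^2\ge cM^2|t|$. In case (b), $\rho_a\rho_b\ge cM|t|$ unless both arguments are in the class of $\varphi_i$, and then $\rho_a\rho_b\ge cM^2t^2$. So (A.5) and (A.6) give, in every case,

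$$
|e_j|\le\frac CM\,\kappa_j\rho_a\rho_b.\tag{A.7}
$$

*Step 5: The hull constraints.* Consider a product. At each of the three points, $(v_a,v_b,v_av_b)$ satisfies the four McCormick inequalities for $J_a\times J_b$. Each slack is a product of two distances to interval ends, so it is at least $c\lambda_a\lambda_b=c\kappa_j\rho_a\rho_b$. For large $M$, (A.7) shows that $(v_a,v_b,v_j)$ satisfies these inequalities too. So does the mean $(z_a,z_b,z_j)$.

Consider a unary operation. On $J_a$, the function $h_j''$ has constant sign and $|h_j''|\ge c|t|^{m_j}$. The hull of the graph over $J_a$ is thus the region between the graph and its chord.

The mean of the three points $(v_a,h_j(v_a))$ lies in this region. Its vertical distance from the graph is at least $c|t|^{m_j}\lambda_a^2$, because two values of $v_a$ differ by at least $c\lambda_a$. The same bound holds for its distance from the chord, because all three values stay $c\lambda_a$ away from the ends of $J_a$. Since $|t|^{m_j}\lambda_a^2=\kappa_j\rho_a^2$, (A.7) shows that $(z_a,z_j)$ lies in the region for large $M$.

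Thus $z\in R(W)$ and $z_K<-\epsilon$, although $W$ is fathomed. This contradiction proves (A.4). □

## References

Ahmadi, A. A., Dash, S., Hua, Y., and Stellato, B. (2026). Disjunctive sum of squares. arXiv:2605.28674.

Belotti, P., Lee, J., Liberti, L., Margot, F., and Wächter, A. (2009). Branching and bounds tightening techniques for non-convex MINLP. *Optimization Methods and Software*, 24:597–634.

Bundfuss, S. and Dür, M. (2009). An adaptive linear approximation algorithm for copositive programs. *SIAM Journal on Optimization*, 20:30–53.

Burer, S. and Vandenbussche, D. (2008). A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. *Mathematical Programming*, 113:259–282.

Dash, S., Günlük, O., and Hildebrand, R. (2018). Binary extended formulations. arXiv:1801.01208.

Dehn, M. (1901). Ueber den Rauminhalt. *Mathematische Annalen*, 55:465–478.

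Dey, S. S., Dubey, Y., and Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559.

Du, K. and Kearfott, R. B. (1994). The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5:253–265.

Griewank, A. (2000). *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*. SIAM, Philadelphia.

Hajdu, L. and Tijdeman, R. (2001). Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik*, 534:119–128.

Jessen, B. (1968). The algebra of polyhedra and the Dehn–Sydler theorem. *Mathematica Scandinavica*, 22:241–256.

Kannan, R. and Barton, P. I. (2017). The cluster problem in constrained global optimization. *Journal of Global Optimization*, 69:629–676.

Lang, S. (2002). *Algebra*. Springer, New York, revised 3rd edition.

Leyffer, S., Sartenaer, A., and Wanufelle, E. (2008). Branch-and-refine for mixed-integer nonconvex global optimization. Preprint ANL/MCS-P1547-0908, Argonne National Laboratory.

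Matsumura, H. (1986). *Commutative Ring Theory*. Cambridge University Press.

McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Mathematical Programming*, 10:147–175.

Sherali, H. D. and Tuncbilek, C. H. (1992). A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. *Journal of Global Optimization*, 2:101–112.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311.

Wechsung, A., Schaber, S. D., and Barton, P. I. (2014). The cluster problem revisited. *Journal of Global Optimization*, 58:429–438.
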